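# Compact Tight Formulations for Prescriptive Trees Can Need Linearly Many Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many auxiliary variables are needed to model a trained axis-aligned decision tree tightly in mixed-integer linear optimization. For a tree with $p$ leaves and $d$ features, Biggs and Perakis give an ideal formulation with $p$ binary variables and $p+2d$ inequalities, and they suggest logarithmic encodings as a next step. We prove limits on such improvements for worst-case trees whose number of features grows linearly with $p$. For some trees with 0/1 scores, every sharp formulation with fewer than $p/175-3$ auxiliary variables, continuous or integer, has at least $2^{p/50}$ inequalities. Approximation does not remove this threshold. For each fixed $\delta\in(0,1]$, there are a constant $c>0$ and trees on which every relaxation with at most $cp$ auxiliary variables and $2^{cp}$ inequalities gives a bound above $1-\delta$ for some linear objective with optimum 0 and trivial bound 1. Finally, if the only auxiliary variables are $k$ binaries, with $\log_2 p\le k<p$, then $p+2d+2^{32(p-k)}$ inequalities always suffice for an ideal formulation, and $2^{p-k-1}$ are necessary for some trees with scores of polynomial bit length.

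## 1 Introduction

Decisions are often chosen by optimizing an outcome that a model has learned to predict from data. When the model is a decision tree or a tree ensemble, a common approach is to represent it by linear constraints and integer variables, and to pass the result to a mixed-integer optimization (MIO) solver [3, 11, 13].

Two properties of the representation matter to the solver. One is tightness, since the linear relaxation supplies the dual bounds used in branch and bound. The other is size, since that relaxation is solved many times. For a single tree, the projected formulation of Biggs and Perakis [3] does well on both. It is ideal, and apart from variable bounds it has only two inequalities per feature and two equations.

It does, however, have one variable per leaf. Biggs and Perakis name the encoding of leaves by logarithmically many binary variables as a direction for future work, and they caution that the constraints may become more complicated. We quantify this cost. More generally, we ask how many variables can be removed, by any method, before a formulation must become either very large or very weak.

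### 1.1 Contributions

We first allow auxiliary variables of any type. We construct trees with $p$ leaves, logarithmic depth and 0/1 scores for which sharpness requires either $\Omega(p)$ auxiliary variables or $2^{\Omega(p)}$ inequalities (Theorem 1). Thus the required size jumps from linear to exponential when the number of variables falls by a constant factor. To our knowledge, the best earlier tool for this question is the face count of Conforti, Di Summa and Faenza [5]. For trees, it gives only a constant lower bound on the size once the number of variables is linear in $p$.

Our main result extends this threshold from exact formulations to dual bounds (Theorem 2). Suppose a relaxation has a sufficiently small constant times $\delta^6p$ auxiliary variables, and at most exponentially many inequalities in that number. On a suitable tree, and for some linear objective, it then closes less than a $\delta$ fraction of the gap between the trivial bound and the optimum. The projected formulation closes all of it. We also show that the exponent in the size bound must shrink at least linearly with $\delta$ (Proposition 3).

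We then consider formulations which, like the projected formulation, have only binary auxiliary variables. Here we determine the worst-case trade-off up to the constant in the exponent: saving $j$ variables costs $2^{\Theta(j)}$ inequalities, up to an additive $p+2d$ (Theorems 4 and 5). At polynomial size, the number of variables that can always be saved is therefore $\Theta(\log p)$.

All our lower bounds concern worst-case trees with many features, and formulations that are fixed before the objective is chosen.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $v(S)=\sum_{j\in S}v_j$ and $t^+=\max\{t,0\}$. The indicator vector of a set $S$ is $\mathbf 1_S$.

### 2.1 Decision trees

A tree $f$ divides a bounded box in $\mathbb R^d$ by splits on single features. Leaf $l\in[p]$ has a score $s_l$ and bounds $b_{li},u_{li}$. Following [3], we take leaves to be closed:
$$\mathcal L_l=\{(w,y)\mid b_{li}\le w_i\le u_{li}\ \ \forall i\in[d],\ y=s_l\},\qquad gr(f)=\bigcup_{l\in[p]}\mathcal L_l .$$

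### 2.2 Mixed-integer optimization

**Definition 1.** A *relaxation* of $f$ with $k$ auxiliary variables is a polyhedron $Q\subseteq\mathbb R^{d+1+k}$ with $gr(f)\subseteq Proj_{w,y}(Q)$. It is a *formulation* if, when designated auxiliary variables are required to be integer, the feasible set projects exactly onto $gr(f)$.

**Definition 2.** A formulation is *sharp* if $Proj_{w,y}(Q)=\operatorname{conv}(gr(f))$. It is *ideal* if $Q$ has extreme points and all of them meet the integrality requirements.

An integer variable is binary if it lies in $[0,1]$ on $Q$. Ideal formulations whose integer variables are binary are sharp, so our lower bounds apply to them.

We denote the number of inequalities describing $Q$ by $M$. Equations are not counted. Coefficients may be arbitrary real numbers and may depend on the tree and its scores in any way.

## 3 Further relevant literature

Mišić [13] and Kim, Richard and Tawarmalani [11] model trees using a variable for each leaf and each split threshold. Logarithmic encodings of disjunctions were developed by Vielma and Nemhauser [16]. Vielma [15] studies ideal formulations obtained by assigning one binary code to each polyhedron in a union, and shows that their size can depend strongly on the codes. Hildebrand, Weismantel and Zenklusen [9] bound the number of integer variables in small formulations of combinatorial problems, without restricting the continuous variables.

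The closest work is that of Conforti, Di Summa and Faenza [5]. They construct pairs of polytopes in $\mathbb R^d$ whose convex hull needs $\Omega(d)$ additional variables at polynomial size. For approximations they obtain $\Omega(d/\log d)$. Their argument is that each facet of a projection comes from a face of codimension at most $k+1$. Hence eliminating $k$ variables from $M$ inequalities leaves
$$\text{at most }(M+1)^{k+1}\text{ facets.}\tag{1}$$

Our proofs start from the factorization of slacks introduced by Yannakakis [17]. The proof of Theorem 2 also uses Cauchy projections [10], their Fourier representation of the kernel $e^{-\|v-v'\|_1}$ [14], and the idea of comparing distributions through kernel means [7].

### 3.1 Formulation from Biggs and Perakis

By projecting the disjunctive formulation of Balas [2], Biggs and Perakis obtain
$$Q^{proj}=\Big\{(w,y,z)\ \Big|\ \sum_l b_{li}z_l\le w_i\le\sum_l u_{li}z_l\ \ \forall i,\quad y=\sum_l s_lz_l,\quad \sum_l z_l=1,\quad z\ge0\Big\}.$$
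They prove that it is ideal [3, Theorem 1]. Equivalently, $Q^{proj}=\operatorname{conv}\bigcup_l(\mathcal L_l\times\{e_l\})$.

Since $Q^{proj}$ has $p+2d$ inequalities, $\operatorname{conv}(gr(f))$ has at most $2^{3p}$ facets when $d\le p$. Consequently, (1) cannot show that polynomial size requires more than order $p/\log p$ variables. For $k=\Theta(p)$ it gives only a constant lower bound on $M$.

**Example 1 (A logarithmic encoding that saves no variables).** Choose distinct codes $x^1,\dots,x^p\in\{0,1\}^{\lceil\log_2p\rceil}$. Append binary variables $x=\sum_l x^lz_l$ to $Q^{proj}$ and let $z$ be continuous. A binary $x$ forces $z$ to be a unit vector, so this is an ideal formulation with $p+2d$ inequalities. It has few binary variables, but it retains all the leaf variables.

## 4 Lower bounds with arbitrary auxiliary variables

Our trees are built from set systems. Let $I_1,\dots,I_n$ be subsets of a finite set $J$, each of size at least two, and let $L\ge n\ge 2$. The features are $w_0$ and $w_j$ for $j\in J$, all in $[0,L]$.

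**Definition 3.** The *tree of the set system* first makes balanced splits on $w_0$ at thresholds $1,\dots,n-1$, producing $n$ slabs. In slab $a$, it compares the features $w_j$, $j\in I_a$, with the threshold 1 in turn. Each branch $w_j\le1$ ends in a leaf with score 0. The remaining leaf has score 1.

This tree has $\sum_a(|I_a|+1)$ leaves and depth at most $\lceil\log_2n\rceil+\max_a|I_a|$. Call $H\subseteq J$ a *hitting set* if it meets every $I_a$. For a hitting set, $y=1$ implies $w(H)\ge1$, so
$$\max\{y-w(H)\mid (w,y)\in gr(f)\}=0.\tag{2}$$

Having exponentially many such valid inequalities is not enough to force many variables.

**Example 2 (Disjoint sets are easy).** If the $I_a$ are disjoint pairs, there are $2^n$ minimal hitting sets. Divide the pairs into $k$ nearly equal groups. Introduce $y_1,\dots,y_k$ with $y\le\sum_t y_t$, and bound $y_t$ by each sum that takes one feature from every pair in group $t$. These at most $k2^{\lceil n/k\rceil}+1$ inequalities, together with $w\ge0$, imply $y\le w(H)$ for all hitting sets.

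We prevent such savings by making the sets overlap as in an expander graph. The following lemma records what a small number of variables implies.

**Lemma 1.** *Let $Q$ be a relaxation of the tree of a set system, with $k$ auxiliary variables and $M$ inequalities. There are a subspace $U\subseteq\mathbb R^n$ of dimension at most $k+3$ and vectors $g_m\in\mathbb R^J_{+}$, $\pi_m\in U$ for $m=0,\dots,M$, with $g_0$ strictly positive and*
$$\pi_m(a)\le g_m(I_a)\qquad\forall m,\ \forall a\in[n],\tag{3}$$
*that have the following property. If $H\subseteq J$, $\delta\in(0,1]$ and $y-w(H)\le1-\delta$ on $Q$, then for $\varepsilon=(1-\delta)/L$ and some $\alpha\ge0$,*
$$\sum_m\alpha_mg_m=\mathbf 1_H+\varepsilon\mathbf 1,\qquad \sum_m\alpha_m\pi_m(a)=\delta+\varepsilon|I_a|\quad\forall a\in[n].\tag{4}$$

The proof is in Appendix A.

### 4.1 Sharp formulations

**Theorem 1 (Variable threshold for sharp formulations).** *For every sufficiently large multiple $p$ of 10, there is a tree with $p$ leaves, $p/2+1$ features, depth $O(\log p)$ and scores in $\{0,1\}$ for which every sharp formulation with fewer than $p/175-3$ auxiliary variables has at least $2^{p/50}$ inequalities.*

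We prove this in Appendix B. The hitting sets come from matchings in a cubic expander. Fixing at most $k+3$ matching edges forces every usable $\pi_m$ to be constant on a large component. Each way of extending the matching inside that component then needs its own inequality.

For these trees, the number of variables in $Q^{proj}$ is optimal up to a constant factor among sharp formulations of subexponential size. Likewise, a linear number of continuous variables, as in Example 1, is unavoidable in any such formulation with a logarithmic encoding.

### 4.2 Tightness of dual bounds

A practitioner may be willing to give up sharpness if the dual bounds remain useful. For the objectives in (2), the bounds $y\le1$ and $w\ge0$ already give the dual bound 1. We show that a relaxation with few variables may do little better.

**Theorem 2 (Variable threshold for dual bounds).** *There is an absolute constant $\gamma>0$ with the following property. Let $\delta\in(0,1]$ and let $p\ge1/(\gamma\delta^6)$ be an integer. There is a tree with at most $p$ leaves, at most $p$ features ranging over $[0,p^2]$, integer thresholds, depth $O(\log p+\delta^{-2})$ and scores in $\{0,1\}$ such that, for every relaxation $Q$ with*
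$$k\le\gamma\delta^6p\qquad\text{and}\qquad M\le2^{\gamma\delta^6p},$$
*some cost vector $c\in\{0,1\}^d$ satisfies*
$$\max_{gr(f)}\,(y-c'w)=0\qquad\text{and}\qquad\sup_Q\,(y-c'w)>1-\delta .$$

The proof, in Appendix C, chooses a random hitting set. Because $M$ is small, every usable $\pi_m$ has its positive part concentrated on few slabs. A good dual bound then forces slabs that share a selected feature to look different from typical slabs. Because $U$ has low dimension, no vector in $U$ can detect such a difference. A random Cauchy combination of the $\pi_m$ does detect it, which is a contradiction.

The theorem makes no assumption about integrality, so it also covers any pool of cutting planes chosen before the objective. Its size bound has the right form, apart from the power of $\delta$.

**Proposition 3.** *For every tree with scores in $[0,1]$ and every integer $1\le t\le p$, there is a relaxation with at most $2t$ auxiliary variables and at most $t(2^{12p/t}+2d+3)$ inequalities whose bound on each objective $y-c'w$ exceeds the optimum by at most $1-1/t$.*

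This is proved in Appendix E. Taking $t=\lfloor1/\delta\rfloor$ shows that the exponent $\gamma\delta^6p$ in Theorem 2 cannot be raised beyond order $\delta p$.

## 5 Formulations with integer auxiliary variables

One attraction of $Q^{proj}$ is that it has no continuous auxiliary variables. Since $\sum_lz_l=1$, it can be written with $p-1$ binaries. We now show that each further variable removed doubles a lower bound on the size.

Consider the *decision list* on $[0,2]^{p-1}$, $p\ge2$, with scores $s_1<\dots<s_p$. Leaf $l<p$ is given by $w_1,\dots,w_{l-1}\ge1$ and $w_l\le1$. Leaf $p$ is given by $w\ge\mathbf 1$.

**Theorem 4 (Cost of saving integer variables).** *Consider a sharp formulation of the decision list with $k$ integer and $q$ continuous auxiliary variables and $M$ inequalities. Suppose that either*

*(a) the scores are linearly independent over $\mathbb Q$, or*

*(b) $s_l=(4p)^{2pl}$ for all $l$, and the integer variables are binary.*

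*Then $(M+1)^{q+1}\ge2^{p-1-k}$. If $q=0$, then $M\ge2^{p-1-k}$.*

The proof is in Appendix D. It uses inequalities of the star, or mixing, type [1, 8]. It allows a leaf to be represented by many integer vectors, so it is not limited to the embedding formulations of [15]. In case (b), the scores have $O(p^2\log p)$ bits.

For $q=0$, the exponent is optimal up to a constant factor.

**Theorem 5 (Saving binary variables).** *For every tree and every integer $k$ with $\lceil\log_2p\rceil\le k\le p-1$, there is an ideal formulation with at most $k$ binary variables, no continuous auxiliary variables, and at most $p+2d+2^{32(p-k)}$ inequalities.*

The construction, in Appendix E, applies a logarithmic encoding to one group of leaves that lie close together in the tree.

Together, the two theorems determine how far the number of binaries in $Q^{proj}$ can be reduced for general trees while keeping idealness and adding no continuous variables. Polynomial size is possible with $p-O(\log p)$ binaries and no fewer. A fully logarithmic encoding has worst-case size $2^{\Theta(p)}$ over trees with $d\le p$.

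## 6 Conclusions and future work

For worst-case trees, compact sharp formulations need a linear number of auxiliary variables. So do compact relaxations that always close a fixed fraction of the gap left by the trivial bound. With only binary auxiliary variables, the projected formulation is within $O(\log p)$ variables of the worst-case optimum at polynomial size.

Several questions remain. With continuous variables, we have not closed the gap between $p/175-3$ and $p-1$. The best power of $\delta$ in the size bound of Theorem 2 lies between 1 and 6, and our constant $\gamma$ is very small. Finally, for fixed $d$ the hull of a tree has polynomially many facets, so our results leave room for smaller formulations when there are few features.

## References

[1] A. Atamtürk, G. L. Nemhauser, M. W. P. Savelsbergh. The mixed vertex packing problem. *Math. Program.* 89 (2000).

[2] E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods* 6 (1985).

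[3] M. Biggs, G. Perakis. Tight mixed-integer optimization formulations for prescriptive trees. arXiv:2302.14744.

[4] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9 (1988).

[5] M. Conforti, M. Di Summa, Y. Faenza. Balas formulation for the union of polytopes is optimal. *Math. Program.* 180 (2020). arXiv:1711.00891.

[6] D. P. Dubhashi, A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms.* Cambridge University Press (2009).

[7] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.* 13 (2012).

[8] O. Günlük, Y. Pochet. Mixing mixed-integer inequalities. *Math. Program.* 90 (2001).

[9] R. Hildebrand, R. Weismantel, R. Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. *SODA* (2017).

[10] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53 (2006).

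[11] J. Kim, J.-P. P. Richard, M. Tawarmalani. A reciprocity between tree ensemble optimization and multilinear optimization. Preprint (2022).

[12] A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47 (2018).

[13] V. V. Mišić. Optimization of tree ensembles. *Oper. Res.* 68 (2020).

[14] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS* (2007).

[15] J. P. Vielma. Embedding formulations and complexity for unions of polyhedra. *Management Sci.* 64 (2018).

[16] J. P. Vielma, G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Program.* 128 (2011).

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43 (1991).

## Appendix A. Proof of Lemma 1

Write the inequalities of $Q$ as $h_m\ge0$ for $m\in[M]$, with $h_m$ affine, and put $h_0\equiv1$. Since $Q$ is a relaxation, we can fix the following points:

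- for $j\in J$, a point $\xi^j\in Q$ with $w_0=0$, $w_J=Le_j$ and $y=0$;
- for $a\in[n]$, a point $\zeta^a\in Q$ with $w_0=a-\frac12$, $w_J=\mathbf 1_{I_a}$ and $y=1$.

Define
$$g_m(j)=h_m(\xi^j)/L,\qquad \pi_m(a)=g_m(I_a)-h_m(\zeta^a).$$
Then $g_m\ge0$, $g_0>0$, and (3) holds.

Write $h_m(\xi)=\beta_m'(\xi,1)$. Then $\pi_m(a)=\beta_m'r^a$, where
$$r^a=\frac1L\sum_{j\in I_a}(\xi^j,1)-(\zeta^a,1).$$
The $w_J$ coordinates of $r^a$ vanish. This leaves $k+3$ coordinates: $w_0$, $y$, the auxiliary variables and the last coordinate. Each of them, as a function of $a$, is a vector in $\mathbb R^n$. Their span $U$ contains every $\pi_m$.

If $y-w(H)\le1-\delta$ on $Q$, Farkas' lemma gives $\alpha\ge0$ with
$$1-\delta+w(H)-y=\sum_{m=0}^M\alpha_mh_m\quad\text{on }Q.$$
Evaluating at $\xi^j$ gives the first equation in (4). Evaluating at $\zeta^a$ gives $\sum_m\alpha_mh_m(\zeta^a)=|H\cap I_a|-\delta$, which yields the second. ∎

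## Appendix B. Proof of Theorem 1

Let $n=p/5$. Bollobás [4] shows that for every sufficiently large even $n$ there is a cubic graph $G$ on $[n]$ in which at least $\frac2{11}|S|$ edges leave each set $S$ with $|S|\le n/2$.

Let $J$ consist of the edges of $G$ and one private element $a^*$ for each vertex $a$. Let $I_a$ consist of $a^*$ and the three edges at $a$, and take $L=n$. The tree has $5n=p$ leaves and $5n/2+1$ features. Take a sharp formulation with $k+3<n/35$ and apply Lemma 1.

Start with the empty matching $X_0$ and the subspace $U_0=U$. As long as some edge $ab$ is vertex-disjoint from $X_0$ and some $v\in U_0$ has $v_a\ne v_b$, add $ab$ to $X_0$ and impose $v_a=v_b$ on $U_0$. Each step lowers the dimension. Hence the set $R$ of matched vertices has size at most $2(k+3)<2n/35$ at termination, and the following holds.

($*$) If $v\in U$ agrees at the two ends of every edge of $X_0$, then $v$ is constant on each component of $G-R$.

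If every component of $G-R$ had at most $n/2$ vertices, counting the edges into $R$ would give $3|R|\ge\frac2{11}(n-|R|)$, that is, $|R|\ge2n/35$. So some component $C$ has more than $n/2$ vertices, and therefore at least $n/2$ edges. Each edge meets at most four others, so $C$ contains a matching $Y$ with $|Y|\ge n/10$.

For $Y'\subseteq Y$, let $H$ consist of the matching $X_0\cup Y'$ and the private elements of the vertices it leaves unmatched. Then $|H\cap I_a|=1$ for all $a$. By sharpness and (2), equation (4) holds with $\delta=1$ and $\varepsilon=0$. In particular,
$$\sum_m\alpha_m\big(g_m(I_a)-\pi_m(a)\big)=0\qquad\forall a.$$
By (3) and (4), whenever $\alpha_m>0$, the vector $g_m$ is supported in $H$ and $\pi_m(a)=g_m(I_a)$ for all $a$. Such an $m$ is not 0, since $H\neq J$.

Choose $m$ with $\alpha_m>0$ and $\pi_m$ positive at some vertex of $C$. For every $a$, the value $\pi_m(a)$ is the value of $g_m$ on the unique element of $H\cap I_a$. So $\pi_m$ agrees at the ends of each edge of $X_0$, and by ($*$) it is positive throughout $C$. It follows that
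$$\operatorname{supp}(g_m)\cap Y=Y'.$$
Distinct sets $Y'$ therefore give distinct $m\in[M]$, and $M\ge2^{n/10}=2^{p/50}$. ∎

## Appendix C. Proof of Theorem 2

We use four known facts.

- **(F1)** For every $\Delta\ge3$ and $n\ge 2$, there is a $\Delta$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$ [12].
- **(F2)** If $Z$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then $\Pr(Z\ge2\mu)\le e^{-\mu/3}$, and $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\mu$ [6].
- **(F3)** On a space of dimension at most $r\le\ell$, a list of $\ell$ affine inequalities has at most $(e\ell/r)^r$ patterns of truth values. This is the standard bound for hyperplane arrangements.
- **(F4)** If $C$ is a vector of independent standard Cauchy variables, then $\mathbb E\,e^{\mathrm iC'v}=e^{-\|v\|_1}$ and $\Pr(|C'v|\ge t)\le\|v\|_1/t$ for $t>0$.

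### Step 1: The tree

Put
$$\eta=\frac{\delta}{1200},\qquad \Delta=\Big\lceil\frac{144}{\eta^2}\Big\rceil,\qquad n=\Big\lfloor\frac p{\Delta+2}\Big\rfloor,\qquad N=\frac{\eta n}\Delta,\qquad L=p^2 .$$
Divide the matrix from (F1) by $\Delta$. This gives a doubly stochastic matrix $B=(B_{ja})$ with at most $\Delta$ nonzeros in each row and column, and
$$\|B-\mathbf 1\mathbf 1'/n\|_2\le\eta/6.\tag{5}$$

Let $J$ consist of *shared* elements $j\in[n]$ and *private* elements $a^*$, $a\in[n]$. Set $\Gamma(a)=\{j\mid B_{ja}>0\}$ and $I_a=\Gamma(a)\cup\{a^*\}$. The tree of this set system has the stated size and depth.

Let $\kappa=\gamma\delta^6p\ge1$ and $r=4\kappa$. Let $Q$ be a relaxation with $k\le\kappa$ and $M\le2^\kappa$, and take $U,g_m,\pi_m$ from Lemma 1. If $\gamma$ is a sufficiently small absolute constant, then $\eta n\ge1$, $\eta p\ge2$, $\dim U\le r\le3n\Delta^2$, and
$$\max\Big\{M+1,\ \Big(\frac{3en\Delta^2}{r}\Big)^r,\ 90\Delta\Big\}\le2^{N/4}.\tag{6}$$
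To see (6), note that $N=\Omega(\delta^5p)=\Omega(\kappa/(\gamma\delta))$. The logarithm of its left side is $O(\kappa\log(2/(\gamma\delta)))$. Both implied constants are absolute.

### Step 2: The objective

For each $m$, let $R_m$ consist of the $\lceil\eta n\rceil$ indices $a$ with the largest values of $\max_{j\in I_a}g_m(j)$, breaking ties arbitrarily. For each $a\in R_m$, choose a maximizer $j\in I_a$, and let $T_m$ be the set of these maximizers. Then
$$g_m(I_a)\le(\Delta+1)\,g_m(j)\qquad\forall j\in T_m,\ \forall a\notin R_m.\tag{7}$$

For $\phi\in\mathbb C^n$, define the difference between a local and the global average,
$$D_j(\phi)=\sum_aB_{ja}\phi_a-\frac1n\sum_a\phi_a .$$
Define $\chi(t)=e^{\mathrm i\eta\lfloor t/\eta\rfloor}$ for $-\eta\Delta^2\le t<\eta\Delta^2$, and $\chi(t)=0$ otherwise. We apply scalar functions to vectors coordinatewise.

Form $X\subseteq[n]$ by including each shared element independently with probability $1/\Delta$. Then
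$$H=X\cup\{a^*\mid\Gamma(a)\cap X=\emptyset\}$$
is a hitting set. We claim that some outcome satisfies all of the following:

1. $|X|\le2n/\Delta$.
2. $T_m\not\subseteq H$ for every $m$.
3. $\sum_{j\in X}|D_j(\chi(v))|\le N$ for every $v\in U$.
4. $W:=\sum_{(j,a):\,\Gamma(a)\cap X=\{j\}}B_{ja}\ge n/(3\Delta)$.

By (F2), property 1 fails with probability at most $e^{-n/(3\Delta)}\le2^{-N/4}$.

For property 2, fix $m$. Suppose first that $T_m$ has at least $\eta n/2$ private elements $a^*$. Since $B$ is doubly stochastic, the corresponding sets $\Gamma(a)$ together contain at least $\eta n/2$ elements. The event $T_m\subseteq H$ requires $X$ to avoid all of them, which has probability at most $e^{-N/2}$.

Otherwise, at least $\eta n/2$ indices in $R_m$ have shared maximizers. Each shared element lies in at most $\Delta$ sets, so $T_m$ has at least $N/2$ shared elements, and $\Pr(T_m\subseteq H)\le\Delta^{-N/2}$. By a union bound over $m$ and (6), property 2 fails with probability at most $2^{-N/4}$.

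For property 3, fix $\phi$ with all $|\phi_a|\le1$. By (5) and Cauchy–Schwarz, $\sum_j|D_j(\phi)|\le\eta n/6$. Thus $\frac12\sum_{j\in X}|D_j(\phi)|$ is a sum of independent $[0,1]$-valued variables with mean at most $N/12$. By (F2), it exceeds $N/2$ with probability at most $2^{-N/2}$.

The vector $\chi(v)$ is determined by which of the inequalities $v_a\ge t\eta$ hold, for $a\in[n]$ and integers $|t|\le\Delta^2$. There are at most $3n\Delta^2$ of these. By (F3) and (6), $\chi(v)$ takes at most $2^{N/4}$ values on $U$. So property 3 also fails with probability at most $2^{-N/4}$.

Finally, $\mathbb EW\ge\frac n\Delta(1-1/\Delta)^{\Delta-1}\ge n/(e\Delta)$, and $W\le n$ always. By (6), the outcomes violating one of properties 1–3 have total probability at most $1/(30\Delta)$. Since $1/e-1/30>1/3$, one of the remaining outcomes satisfies property 4.

Fix that outcome and let $c=\mathbf 1_H$, with $c_0=0$. The optimum over $gr(f)$ is 0 by (2). Suppose, for a contradiction, that $y-w(H)\le1-\delta$ on $Q$.

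### Step 3: Overlaps

Take $\alpha$ and $\varepsilon$ from Lemma 1. Since $L=p^2$,
$$2n(\Delta+1)\varepsilon\le2/p\le\eta.\tag{8}$$
Define vectors indexed by $m$,
$$G^j=(\alpha_mg_m(j))_m\ge0,\qquad P^a=(\alpha_m\pi_m(a))_m,$$
and their *overlap*
$$\omega(a,j)=\sum_m\min\{(P^a_m)^+,G^j_m\}.$$

By (3) and (4), $P^a\le\sum_{j\in I_a}G^j$ and $\|G^j\|_1=\mathbf 1_H(j)+\varepsilon$. The entries of $P^a$ sum to $\delta+\varepsilon|I_a|>0$, so its positive part carries at least half of its norm. Therefore
$$\|P^a\|_1\le2(|H\cap I_a|+\eta)\le2(\Delta+1).\tag{9}$$

*Overlaps with neighbors are large.* Suppose $\Gamma(a)\cap X=\{j\}$, so that $H\cap I_a=\{j\}$. For each $m$,
$$\min\{(P^a_m)^+,G^j_m\}\ge P^a_m-\sum_{j'\in I_a\setminus\{j\}}G^{j'}_m.$$
Summing over $m$ gives
$$\omega(a,j)\ge\delta.\tag{10}$$

*Average overlaps are small.* By property 2, choose $j_m\in T_m\setminus H$ for each $m$. For every $a$, equations (3), (7) and (8) give
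$$\sum_{m:\,a\notin R_m}(P^a_m)^+\le(\Delta+1)\sum_mG^{j_m}_m\le(\Delta+1)\sum_{j\notin H}\|G^j\|_1\le\eta.$$
When $a\in R_m$, bound the corresponding term of $\omega(a,j)$ by $G^j_m$ instead. Since $|R_m|\le2\eta n$, we obtain
$$\frac1n\sum_a\omega(a,j)\le\eta+2\eta\|G^j\|_1\le4\eta\qquad\forall j\in X.\tag{11}$$

Now set
$$F(a,j)=e^{-\|P^a-G^j\|_1}-e^{-\|P^a\|_1-\|G^j\|_1}.$$
Because $G^j\ge0$, we have $\|P^a-G^j\|_1=\|P^a\|_1+\|G^j\|_1-2\omega(a,j)$. It follows that
$$0\le 2\omega(a,j)\,e^{-\|P^a\|_1-\|G^j\|_1}\le F(a,j)\le2\omega(a,j).$$
If $\Gamma(a)\cap X=\{j\}$, then (9) and (10) give $F(a,j)\ge2\delta e^{-3(1+\eta)}\ge2\delta/21$. Using properties 1 and 4 and (11),
$$\sum_{j\in X}D_j\big(F(\cdot,j)\big)\ge\frac n{3\Delta}\cdot\frac{2\delta}{21}-\frac{2n}\Delta\cdot8\eta>38N-16N=22N.\tag{12}$$

### Step 4: A random vector in $U$

Let $C=(C_0,\dots,C_M)$ have independent standard Cauchy entries. Put $v=\sum_mC_m\alpha_m\pi_m$. Then $v\in U$ and $v_a=C'P^a$. By (F4) and (9),
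$$\Pr(|v_a|\ge\eta\Delta^2)\le\frac{2(\Delta+1)}{\eta\Delta^2}\le\eta.$$
Hence $\mathbb E|e^{\mathrm iv_a}-\chi(v_a)|\le2\eta$. Property 3 holds for every realization of $v$, so
$$\sum_{j\in X}\mathbb E\,|D_j(e^{\mathrm iv})|\le N+4\eta|X|\le9N.$$

Let $\tau_j=e^{-\mathrm iC'G^j}-e^{-\|G^j\|_1}$. Then $|\tau_j|\le2$, and (F4) gives $\mathbb E[\tau_je^{\mathrm iv_a}]=F(a,j)$. By linearity of $D_j$,
$$\sum_{j\in X}D_j\big(F(\cdot,j)\big)=\sum_{j\in X}\mathbb E\big[\tau_jD_j(e^{\mathrm iv})\big]\le18N.$$
This contradicts (12). ∎

## Appendix D. Proof of Theorem 4

Projecting out the continuous auxiliary variables leaves a sharp formulation with at most $(M+1)^{q+1}$ inequalities, by (1). It therefore suffices to treat $q=0$.

The graph contains the $2p-1$ points
$$o=(\mathbf 1,s_p),\qquad o^l=(\mathbf 1+e_l,s_p),\qquad v^l=(\mathbf 1_{[l-1]},s_l),\qquad l\in[p-1].$$
For each of them, fix a lift $(w,y,z)\in Q$ with $z$ integer.

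**Claim.** A hyperplane with a nonzero coefficient on $y$ contains at most $p+k$ of these lifts.

Suppose it contains more. Their vectors $(w,z,1)\in\mathbb Z^{p+k}$ are then linearly dependent. A minimal dependent subset gives a nonzero integer relation whose coefficients are, up to sign, minors of order less than $2p$. On the hyperplane, $y$ is a linear function of $(w,z,1)$, so the relation also holds for $y$.

Let $\beta_l$ be the coefficient of $v^l$ in this relation. Since all the coefficients sum to zero,
$$\sum_{l<p}\beta_l(s_l-s_p)=0.$$
In case (a), this forces $\beta=0$. In case (b), the vectors $(w,z,1)$ have entries in $\{0,1,2\}$, so $|\beta_l|<K:=(4p)^{2p}$. If $l$ were the smallest index with $\beta_l\ne0$, reducing the equation modulo $K^{l+1}$ would show that $K$ divides $\beta_l$. So again $\beta=0$.

The remaining points $o,o^1,\dots,o^{p-1}$ are affinely independent, so the whole relation is zero. This proves the claim.

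If an equation describing $Q$ involves $y$, the claim gives $k\ge p-1$, and the theorem follows from $M\ge1$. Assume that no equation involves $y$.

For $S\subseteq[p-1]$, let $\nu(l)$ be the least element of $S\cup\{p\}$ that is at least $l$. Consider the inequality
$$y\le s_{\nu(1)}+\sum_{l=1}^{p-1}\big(s_{\nu(l+1)}-s_{\nu(l)}\big)w_l .\tag{13}$$
The coefficients of $w$ are nonnegative. On leaf $l$, the right side is therefore at least $s_{\nu(l)}\ge s_l$. So (13) is valid for $gr(f)$ and, by sharpness, for $Q$. It is tight at $o$, at $v^l$ for $l\in S$, and at $o^l$ for $l\notin S$.

By Farkas' lemma, (13) follows from a nonnegative combination of the inequalities of $Q$, together with its equations. Some inequality with a positive multiplier involves $y$. Assign $S$ to that inequality. It is tight at the lifts of the $p$ points just listed.

An inequality that receives a set is thus tight at $o$ and at one or both points of each pair $\{v^l,o^l\}$. By the claim, it is tight at both for at most $k$ pairs. For every other pair, it determines whether $l\in S$. Each inequality therefore receives at most $2^k$ of the $2^{p-1}$ sets, and $M\ge2^{p-1-k}$. ∎

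## Appendix E. Proofs of Theorem 5 and Proposition 3

Both constructions eliminate variables that affect only a few inequalities.

**Lemma 2.** *Let $P$ be a polyhedron and $\Phi$ a linear map. Suppose that all but $m$ inequalities of $P$ are unchanged along every direction in $\ker\Phi$ that preserves the equations of $P$. Then $\Phi(P)$ is described by the unchanged inequalities, at most $2^m$ further inequalities, and equations.*

*Proof.* On the affine space defined by the equations, choose coordinates $(x,\theta)$ in which $\Phi$ is the projection onto $x$. The unchanged inequalities involve only $x$. Write the others as $a_i(x)+b_i'\theta\ge0$. By Farkas' lemma, eliminating $\theta$ gives one inequality for each extreme ray of $\{\mu\ge0\mid\sum_i\mu_ib_i=0\}$. Each such ray is determined by its support. ∎

We also use two observations about trees. First, if a set of leaves lies in a connected subgraph of the tree, then those leaves have identical bounds on every feature that is not split at a node of the subgraph. Second, the depth-first walk around the tree has $4p-4$ steps and visits the leaves from left to right.

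**Proof of Theorem 5.** Let $t=\min\{p,2(p-k)\}\ge2$. There are $\lfloor p/t\rfloor\ge p/(2t)$ disjoint blocks of $t$ consecutive leaves. Some block $S$ is therefore visited within $8t$ steps of the walk. It lies in a connected subgraph with at most $7t+1$ splits.

Give each leaf outside $S$ its own unit vector as a code. Give the leaves in $S$ distinct codes supported on $\lceil\log_2t\rceil$ further coordinates. These codes $x^l$ have length $p-t+\lceil\log_2t\rceil$. This is at most $k$: by assumption if $t=p$, and otherwise because $\lceil\log_2t\rceil\le t/2$ for even $t$.

Let $Q=\operatorname{conv}\bigcup_l(\mathcal L_l\times\{x^l\})$. The codes are distinct vertices of a cube, so $Q$ is an ideal formulation, as in [15]. It is the image of $Q^{proj}$ under $(w,y,z)\mapsto(w,y,\sum_lx^lz_l)$.

A direction in the kernel that preserves the equations changes only the $z_l$ with $l\in S$, and keeps their sum fixed. It can affect only their $t$ nonnegativity constraints and the two bounds on each feature split in the subgraph. These number at most $t+2(7t+1)\le16t\le32(p-k)$. Lemma 2 completes the proof. ∎

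**Proof of Proposition 3.** Cut the walk into $t$ pieces of nearly equal length, and assign each leaf to a piece containing it. This gives at most $t$ nonempty groups. Each lies in a connected subgraph with at most $4p/t+2\le6p/t$ nodes.

Let $[b_i,u_i]$ be the range of feature $i$. For each group $S$, impose $z_l\ge0$ for $l\in S$ and
$$\lambda_S=\sum_{l\in S}z_l\le1,\qquad y_S=\sum_{l\in S}s_lz_l,$$
$$\sum_{l\in S}b_{li}z_l+(1-\lambda_S)b_i\le w_i\le\sum_{l\in S}u_{li}z_l+(1-\lambda_S)u_i\qquad\forall i\in[d].$$
Add $y\le1$ and $y\le\sum_Sy_S$. This is a relaxation, since a point of $\mathcal L_l$ is feasible with $z=e_l$.

Eliminate $z$ separately in each group, keeping $\lambda_S$ and $y_S$. At most $12p/t$ inequalities per group are affected, so Lemma 2 gives the stated size.

Let $\bar f(w)=\max\{y\mid(w,y)\in\operatorname{conv}(gr(f))\}$. The constraints of group $S$ express $w$ as a convex combination of points in its leaves, with weights $z_l$, and one further point of the domain. Scores are nonnegative, so $y_S\le\bar f(w)$. Hence every point of the relaxation satisfies
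$$y\le\min\{1,t\bar f(w)\}\le\bar f(w)+1-1/t .$$
The maximum of $\bar f(w)-c'w$ equals the optimum over $gr(f)$, which proves the bound. ∎
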